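\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}{^{\rm T}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\PP}{\boldsymbol{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The end effect for exponentially growing signals in Singular Spectrum Analysis: how much of it is unavoidable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanova and Nekrutkin showed that, for the signal $a^n$ with $a>1$ and a harmonic noise, the last reconstruction errors of Singular Spectrum Analysis (SSA) do not vanish as the series gets longer. We ask whether SSA is to blame for this.

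We find the limit form of the errors for every signal of rank $d$ whose roots $a_1,\ldots,a_d$ lie outside the unit circle. At the very last point SSA agrees with nonlinear least squares up to an exponentially small term. For Gaussian white noise of unit variance its mean squared error there tends to $1-\prod|a_i|^{-4}$, which is optimal. On the whole series SSA loses a factor of almost two: the total mean squared error tends to a value between $4d-1/2$ and $4d$, while the optimum is $2d$.

The effect is present for every bounded noise that does not tend to zero, and repeating SSA does not remove it. Under repetition the errors converge at a rate that equals $2/3$ for every single exponential and never exceeds the sharp bound $2d/(2d+1)$.
\end{abstract}

\section{Introduction}

We work in the framework of \cite{Nekrutkin10}. A real ``signal'' $x_0,\ldots,x_{N-1}$ is observed in the form $f_n=x_n+\delta e_n$, where $e_n$ is a ``noise''. For a window length $L$ and $K=N-L+1$, the two series give the Hankel ``trajectory'' matrices $\m H=(x_{i+j})$ and $\m E=(e_{i+j})$, $0\le i<L$, $0\le j<K$. Put $d={\rm rank}\,\m H$ and $\m H(\delta)=\m H+\delta\m E$.

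For a matrix $\m X$, let $\m X_{[d]}$ be the sum of the $d$ leading terms of its singular value decomposition, and let $(\mathcal S\m X)_j$ be the mean of its entries on the $j$th anti-diagonal. Singular Spectrum Analysis (SSA, see \cite{GNZh01}) estimates the signal by $\mathcal S\m H(\delta)_{[d]}$, so its reconstruction errors are
\[
r_j=r_j(N)=\big(\mathcal S\m H(\delta)_{[d]}\big)_j-x_j,\qquad 0\le j<N .
\]
We keep $\delta$ fixed and let $N\to\infty$.

For some signals the errors tend to zero; a linear signal with harmonic noise is treated in \cite{ZN22}. The signal $x_n=a^n$, $a>1$, behaves differently. Its last errors do not tend to zero for a constant noise \cite[sect.~5.3.2]{Nekrutkin10}, and Ivanova and Nekrutkin \cite{IN17} proved that for the noise $\cos(\xi n+\varphi)$ they have no limit at all. They also showed that, for small $\delta$, this \emph{end effect} disappears when $a^n$ is replaced by the bounded signal $a^{nT/N}$.

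One question seems not to have been asked: \emph{is the end effect a defect of SSA, or is it unavoidable?} One could hope to escape it with another noise, with another estimator, or by applying SSA again. We examine the three possibilities for all real signals
\begin{equation}\label{eq:signal}
x_n=\sum_w p_w(n)\,w^n ,
\end{equation}
where $w$ runs over a finite set of nonzero complex numbers and the $p_w$ are nonzero polynomials. Listing each $w$ exactly $\deg p_w+1$ times, we get the \emph{roots} $a_1,\ldots,a_d$ of the signal. We call the signal \emph{growing} if $|a_i|>1$ for all $i$.

In Section \ref{sect:limit} we show that the errors for a growing signal are given by an explicit operator which depends on the roots only (Theorem \ref{th:limit}). This leads to three answers.
\begin{enumerate}
\item \emph{Another noise does not help.} For a bounded noise and $\delta\neq0$, the last error tends to zero only if the noise itself does (Corollary \ref{cor:last}).
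\item \emph{Another estimator gains nothing at the last point, and gains a factor of almost two in total.} The last error of SSA is exponentially close to that of nonlinear least squares (Theorem \ref{th:LS}). For white noise,
\[
\mathrm E\,r_{N-1}^2\to\delta^2\Big(1-\prod_{i=1}^d|a_i|^{-4}\Big),\qquad
\sum_{j<N}\mathrm E\,r_j^2\to\delta^2V,\quad 4d-\tfrac12<V<4d
\]
(Theorem \ref{th:white}). In the Gaussian case the first limit is the best possible, while the best possible value of the second is $2d\delta^2$ (Proposition \ref{prop:minimax}).
\item \emph{Repetition does not remove the effect.} The limit errors after $m$ passes converge to a projection of the noise at the exact rate $\lambda^m$, where $2/3\le\lambda\le 2d/(2d+1)$. The upper bound is attained exactly when all roots coincide (Theorem \ref{th:repeat}).
\end{enumerate}
Section \ref{sect:mixed} extends the limit formula to signals that also have periodic or polynomial components.

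Apart from \cite{Nekrutkin10,IN17}, the closest result we know is the variance of the first-order errors for a constant signal in white noise, found by Golyandina and Vlassieva \cite{GV09}; see \cite[formula (7)]{G10}. For $L\sim N/2$ it equals $16\delta^2/(3N)$ at the last point, against $4\delta^2/N$ for least squares. So optimality at the last point is not a general property of SSA.

Repeated SSA is known as Cadzow's algorithm \cite{Cadzow88}. Its local rate is governed by an angle between two manifolds \cite{AC13}, its convergence for $d=1$ is proved in \cite{KPP21}, and rates are studied numerically in \cite{ZG17}. These papers do not evaluate the angle, which is what Section \ref{sect:repeat} does for long growing signals.

Throughout, $L\sim\alpha N$ with $\alpha\in(0,1)$, $M=\min(L,K)$, and $N$ is large enough. The constants $C$, $c>0$ and $\gamma\in(0,1)$ depend only on the signal and on the sequence $L(N)$, and may change from line to line. When $\delta$ and the noise are fixed, the constants in $O(\cdot)$ may depend on them too. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the supremum of the moduli of the entries.

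\section{Reconstruction errors for growing signals}\label{sect:limit}

Up to the end of Section \ref{sect:repeat} the signal is growing. SSA commutes with the reversal of time, and it is convenient to read all series from the end. So we put
\[
y^{(N)}=(x_{N-1},x_{N-2},\ldots),\qquad \eps=(e_{N-1},\ldots,e_0,0,0,\ldots),
\]
where \eqref{eq:signal} defines $x_n$ for $n<0$. Denote $\Gamma(u)=(u_{i+j})_{i,j\ge0}$. From now on $\m H$ and $\m E$ are the upper left $L\times K$ blocks of $\Gamma(y^{(N)})$ and $\Gamma(\eps)$. A sequence $u$ is identified with the power series $\sum u_\ell z^\ell$.

\subsection{The error operator}

Let $b_i=1/a_i$, fix $\rho\in(\max|b_i|,1)$, and set
\[
q(z)=\prod_{i=1}^d(1-b_iz),\qquad B(z)=\prod_{i=1}^d\frac{z-b_i}{1-b_iz},\qquad \Theta(z)=B^2(z)=\sum_{k\ge0}\theta_kz^k .
\]
The non-real roots come in conjugate pairs, so $B$ is a Blaschke product with real coefficients, and $|B|=1$ on the unit circle. We have $\theta_k=O(\rho^k)$ and, by Parseval's identity and the argument principle,
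\begin{equation}\label{eq:theta}
\theta_0=\kappa\stackrel{\rm def}=\prod_{i=1}^d|a_i|^{-2},\qquad \sum_k\theta_k^2=1,\qquad \sum_kk\,\theta_k^2=2d .
\end{equation}

Let $\m B$ and $\Th$ be the lower triangular Toeplitz matrices of multiplication by $B$ and $\Theta$. They are isometries of $\ell^2$. It is standard (see \cite[ch.~1]{Peller03}) that $\m I-\m B\m B\T$ and $\PP=\m I-\Th\Th\T$ are the orthogonal projections onto
\[
\mathbb K_1=\{p/q:\ \deg p<d\}\quad\text{and}\quad \mathbb K_2=\{s/q^2:\ \deg s<2d\},
\]
respectively. In particular, their $(i,j)$ entries are $O(\rho^{i+j})$. With $\m D={\rm diag}(1,2,3,\ldots)$, define the \emph{error operator}
\[
\m R=\m I-\m D^{-1}\Th\,\m D\,\Th\T .
\]
It acts on bounded sequences. Since $(\ell-k+1)/(\ell+1)=1-k/(\ell+1)$,
\begin{equation}\label{eq:R}
(\m Ru)_\ell=(\PP u)_\ell+\frac1{\ell+1}\sum_{k=0}^{\ell}k\,\theta_k\,(\Th\T u)_{\ell-k},
\end{equation}
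and therefore
\begin{equation}\label{eq:decay}
|(\m Ru)_\ell|\le C\|u\|_{\max}/(\ell+1).
\end{equation}

We need three lemmas. A bound like the first one, for the Frobenius norm, is due to Vu, Chunikhina and Raich \cite{VCR21}.

\begin{lemma}\label{lem:lin}
Let $\m H$ be any matrix of rank $d$ with smallest positive singular value $\sigma$, and let $\m Q$, $\m Q'$ be the orthogonal projections onto the complements of its column and row spaces. If $\m X=\m H+\m Y$, then
$\|\m X-\m X_{[d]}-\m Q\m Y\m Q'\|\le8\|\m Y\|^2/\sigma$.
\end{lemma}
\begin{proof}
Let $\hat{\m Q}$, $\hat{\m Q}'$ project onto the complements of the $d$ leading left and right singular vectors of $\m X$. The matrix $\m X-\m X_{[d]}=\hat{\m Q}\m X=\m X\hat{\m Q}'=\hat{\m Q}\m X\hat{\m Q}'$ has norm at most $\|\m Y\|$. Hence $\|\hat{\m Q}\m H\|$ and $\|\m H\hat{\m Q}'\|$ are at most $2\|\m Y\|$. With the pseudoinverse $\m H^+$,
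\[
\|\hat{\m Q}\m H\hat{\m Q}'\|=\|\hat{\m Q}\m H\,\m H^+\,\m H\hat{\m Q}'\|\le4\|\m Y\|^2/\sigma .
\]
As $\hat{\m Q}$ and $\m Q$ have equal ranks, $\|\hat{\m Q}-\m Q\|=\|\hat{\m Q}\m H\m H^+\|\le2\|\m Y\|/\sigma$, and similarly for $\hat{\m Q}'-\m Q'$. Thus $\|\hat{\m Q}\m Y\hat{\m Q}'-\m Q\m Y\m Q'\|\le4\|\m Y\|^2/\sigma$. Adding the two bounds gives the result.
\end{proof}

For our trajectory matrix $\m H$, denote the two projections by $\m Q_L=\m I-\m P_L$ and $\m Q_K=\m I-\m P_K$.

\begin{lemma}\label{lem:H}
The smallest positive singular value of $\m H$ is at least $c\rho^{-N}$, and $|\m P_L[i,j]|\le C\rho^{i+j}$. Each row of $\m Q_L$, padded with zeros, is within $C\rho^L$ in $\ell^1$ of the same row of $\m B\m B\T$. The same holds with $K$ in place of $L$.
\end{lemma}
\begin{proof}
Let the columns of the $\infty\times d$ matrix $\m U$ be an orthonormal basis of $\mathbb K_1$. Its $i$th row is $O(\rho^i)$. We have $y^{(N)}=p_N/q$ with $\deg p_N<d$ and $p_N$ coprime to $q$. By Kronecker's theorem $\Gamma(y^{(N)})$ has rank $d$, so $\Gamma(y^{(N)})=\m U\m G_N\m U\T$ with $\m G_N$ invertible.

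Deleting the first row turns $\Gamma(y^{(N)})$ into $\Gamma(y^{(N-1)})$, and turns $\m U$ into $\m U\m A$, where $\m A$ has the eigenvalues $b_i$. Hence $\m G_N^{-1}=\m G_0^{-1}\m A^N=O(\rho^N)$. If $\m U_L$ consists of the first $L$ rows of $\m U$, then
\[
\m H=\m U_L\m G_N\m U_K\T,\qquad \m U_L\T\m U_L=\m I+O(\rho^{2L}),\qquad \m P_L=\m U_L(\m U_L\T\m U_L)^{-1}\m U_L\T .
\]
Since $\m B\m B\T=\m I-\m U\m U\T$, all the assertions follow.
\end{proof}

\begin{lemma}\label{lem:aver}
For any noise,
\[
\big|\big(\mathcal S(\m E-\m Q_L\m E\m Q_K)\big)_\ell-(\m R\eps)_\ell\big|\le C\|\eps\|_{\max}
\begin{cases}\gamma^N&\text{for }0\le\ell<M,\\ 1/N&\text{for }M\le\ell<N.\end{cases}
\]
\end{lemma}
\begin{proof}
Assume $\|\eps\|_{\max}=1$. For bounded $u$ we have $\m B\T\Gamma(u)=\Gamma(u)\m B=\Gamma(\m B\T u)$. By Lemma \ref{lem:H}, each entry of $\m Q_L\m E\m Q_K$ is within $C\rho^M$ of the same entry of
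\[
\m B\m B\T\,\Gamma(\eps)\,\m B\m B\T=\m B\,\Gamma(g)\,\m B\T,\qquad g=\Th\T\eps .
\]
The entries of the last matrix have the generating function $B(z)B(w)\sum_{i,j}g_{i+j}z^iw^j$. Setting $w=z$, we see that its anti-diagonal sums form the sequence $\Th\m Dg$. For $\ell<M$ all $\ell+1$ entries of the $\ell$th anti-diagonal lie in the $L\times K$ block. This proves the first case.

Now let $\ell\ge M$. The $(i,j)$ entry of $\m E-\m Q_L\m E\m Q_K=\m P_L\m E+\m Q_L\m E\m P_K$ is $O(\rho^i+\rho^j)$. The $\ell$th anti-diagonal either has at least $M/2$ entries or lies in the region $i,j>M/2$. In both cases its mean is $O(1/N)$, and so is $(\m R\eps)_\ell$ by \eqref{eq:decay}.
\end{proof}

\begin{theorem}\label{th:limit}
Let the signal be growing. For any $\delta$ and any noise, possibly depending on $N$, put $\eta=|\delta|\,\|\eps\|_{\max}$. Then
\[
\big|r_{N-1-\ell}-\delta(\m R\eps)_\ell\big|\le C\eta^2\gamma^N+C\eta
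\begin{cases}\gamma^N&\text{for }0\le\ell<M,\\ 1/N&\text{for }M\le\ell<N.\end{cases}
\]
\end{theorem}
\begin{proof}
Since $\|\delta\m E\|\le N\eta$, Lemmas \ref{lem:lin} and \ref{lem:H} give
\begin{equation}\label{eq:lin}
\big\|\m H(\delta)_{[d]}-\m H-\delta(\m E-\m Q_L\m E\m Q_K)\big\|\le C\eta^2\gamma^N .
\end{equation}
It remains to apply Lemma \ref{lem:aver}.
\end{proof}

\subsection{The reconstruction error $r_{N-1}(N)$}

The row of $\m R$ with index $0$ is the sequence of coefficients of
\[
h(z)=\sum_k h_kz^k=1-\kappa\,\Theta(z).
\]

\begin{corollary}\label{cor:last}
Let the noise $e_0,e_1,\ldots$ be bounded and $\delta\ne0$. Then
\[
r_{N-1}(N)=\delta\sum_{k<N}h_k\,e_{N-1-k}+O(\gamma^N).
\]
The sequence $r_{N-1}(N)$ converges if and only if $e_n$ converges, and it tends to zero if and only if $e_n\to0$.
\end{corollary}
\begin{proof}
The formula is the case $\ell=0$ of Theorem \ref{th:limit}. The rational function $h$ satisfies $|h|\ge1-\kappa>0$ in the closed unit disc, so both $h$ and $1/h$ have summable coefficients. Convolution with a summable sequence preserves convergence and convergence to zero.
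\end{proof}

\begin{remark}
For $e_n=\cos(\xi n+\varphi)$ the main term equals $\delta\,{\rm Re}\big(h(e^{-{\rm i}\xi})e^{{\rm i}((N-1)\xi+\varphi)}\big)$ up to $O(\gamma^N)$. For $d=1$ this agrees with \cite[prop.~2.2]{IN17}. Since $|1-h|=\kappa$ on the circle, what SSA subtracts from the last observation is a harmonic of amplitude $\kappa|\delta|$, whatever the frequency is.
\end{remark}

\section{Reconstruction errors and least squares errors}\label{sect:LS}

Let $\mathcal M_N\subset\mathbb R^N$ be the closed set of series whose $L\times K$ trajectory matrices have rank at most $d$. The nonlinear least squares estimate $\hat x$ is any point of $\mathcal M_N$ nearest to $(f_0,\ldots,f_{N-1})$. Its errors are $\hat r_j=\hat x_j-x_j$.

\subsection{The case of a bounded noise}

Let $y$ and $\mathbb K_2^N$ be obtained from $y^{(N)}$ and $\mathbb K_2$ by keeping the first $N$ terms. It is known that $\mathbb K_2^N$ is the tangent space of $\mathcal M_N$ at $y$ \cite{ZG18}. We need to know that $\mathcal M_N$ is almost flat in a large ball.

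\begin{lemma}\label{lem:flat}
Each point of $\mathcal M_N-y$ with norm at most $N^2$ is within $C\gamma^N$ of $\mathbb K_2^N$. Each point of $\mathbb K_2^N$ with norm at most $N^2$ is within $C\gamma^N$ of $\mathcal M_N-y$.
\end{lemma}
\begin{proof}
Let $y+u\in\mathcal M_N$, $\|u\|\le N^2$, and let $\m Y$ be the trajectory matrix of $u$. Then $(\m H+\m Y)_{[d]}=\m H+\m Y$, and Lemmas \ref{lem:lin} and \ref{lem:H} yield
\begin{equation}\label{eq:QYQ}
\|\m Q_L\m Y\m Q_K\|\le C\gamma^N .
\end{equation}
Put $q_*=qB=\prod(z-b_i)$. The polynomials $z^iq_*$ are orthogonal to $\mathbb K_1$. So they lie in the range of $\m Q_L$ for $i<L-d$ and in the range of $\m Q_K$ for $i<K-d$. Thus $|\langle u,z^nq_*^2\rangle|\le C\gamma^N$ for $0\le n<N-2d$. These $N-2d$ polynomials form a basis of the orthogonal complement of $\mathbb K_2^N$ in $\mathbb R^N$. The eigenvalues of their Gram matrix are at least $\min_{|z|=1}|q_*|^4>0$, and the first assertion follows.

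Conversely, let the truncation of $s/q^2\in\mathbb K_2$ have norm at most $N^2$, so that $\|s\|\le CN^2$. From $y^{(N)}=x_{N-1}+zy^{(N-1)}$ we get $p_N\equiv z^Np_0\pmod q$. Here $p_0$ is invertible modulo $q$, and multiplication by $z^{-1}$ modulo $q$ has the eigenvalues $b_i$. So there is a real polynomial $t$ with $\deg t<d$ and $\|t\|\le CN^2\rho^N$ such that $q$ divides $s+tp_N$. Then
\[
\frac{p_N}q+\frac{s}{q(q+t)}=\frac{p_N+(s+tp_N)/q}{q+t}
\]
is a proper fraction with denominator of degree $d$, so its first $N$ coefficients form a point of $\mathcal M_N$. Finally, $s/(q(q+t))$ differs from $s/q^2$ by at most $CN^4\rho^N$ in the closed unit disc.
\end{proof}

\begin{theorem}\label{th:LS}
If $\|\delta\eps\|\le N^2/2$, then $|\hat r_{N-1-\ell}-\delta(\PP\eps)_\ell|\le C\gamma^N$ for all $\ell<N$. For every bounded noise and every $\delta$,
\[
r_{N-1}-\hat r_{N-1}=O(\gamma^N).
\]
\end{theorem}
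\begin{proof}
Let $u$ be the reversed series of the errors $\hat r_j$. Then $\|\delta\eps-u\|\le\|\delta\eps\|$, so $\|u\|\le N^2$. Let $u'$ and $v$ be the orthogonal projections of $u$ and $\delta\eps$ onto $\mathbb K_2^N$. By Lemma \ref{lem:flat} and the minimality of $\hat x$, we have $\|u-u'\|\le C\gamma^N$ and
\[
\|\delta\eps-u'\|\le\|\delta\eps-u\|+C\gamma^N\le\|\delta\eps-v\|+2C\gamma^N .
\]
By Pythagoras' theorem $\|u'-v\|^2\le CN^2\gamma^N$. Also $\|v-\delta\PP\eps\|\le CN^2\rho^N$, because the sequences in $\mathbb K_2$ decay as $O(\rho^\ell)$. This proves the first assertion. The second follows from Theorem \ref{th:limit}, since the sum in \eqref{eq:R} vanishes for $\ell=0$.
\end{proof}

\subsection{The case of white noise}

\begin{theorem}\label{th:white}
Let the $e_n$ be uncorrelated, with mean $0$, variance $1$ and bounded fourth moments. Then for every $\delta$ and fixed $\ell$,
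\[
\mathrm E\,r_{N-1-\ell}^2\to\delta^2v_\ell,\qquad v_\ell=\sum_{k>\ell}\theta_k^2+\frac1{(\ell+1)^2}\sum_{k\le\ell}k^2\theta_k^2 .
\]
In particular, $v_0=1-\kappa^2$. Moreover, $\sum_{j<N}\mathrm E\,r_j^2\to\delta^2V$, where $V=\sum_\ell v_\ell$ satisfies
\[
4d-\tfrac12(1-\kappa^2)<V<4d .
\]
\end{theorem}
\begin{proof}
Here $\mathrm E\eta^4=O(N)$, and so $\mathrm E\eta^2=O(\sqrt N)$. By Theorem \ref{th:limit},
\[
\sum_{\ell<N}\mathrm E\big(r_{N-1-\ell}-\delta(\m R\eps)_\ell\big)^2=O(N^{-1/2}).
\]
Further, $\mathrm E(\m R\eps)_\ell^2=\sum_{n<N}\m R[\ell,n]^2$ increases to the squared norm of the $\ell$th row of $\m R$. By \eqref{eq:R}, this row is the sum of the $\ell$th row of $\PP$ and of $(\ell+1)^{-1}\sum_{k\le\ell}k\theta_kz^{\ell-k}\Theta$. The first term lies in $\mathbb K_2$ and has the squared norm $\PP[\ell,\ell]=\sum_{k>\ell}\theta_k^2$. The functions $z^n\Theta$ are orthonormal and orthogonal to $\mathbb K_2$. So the squared norm of the row is $v_\ell$.

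Summing over $\ell$, we get
\[
V=\sum_{k\ge1}\theta_k^2\Big(k+k^2\sum_{n>k}n^{-2}\Big).
\]
The rectangle and trapezoid rules for $\int_k^\infty t^{-2}dt$ give $k-1/2<k^2\sum_{n>k}n^{-2}<k$. Now \eqref{eq:theta} yields the bounds for $V$, and the convergence of the total error follows by monotone convergence.
\end{proof}

The benchmark for these values comes from the usual local minimax argument. Denote $\mathcal N_N=\{x'\in\mathcal M_N:\|x'-x\|\le N\}$, and let $\mathrm E_{x'}$ refer to the observations $x'_n+\delta e_n$.

\begin{proposition}\label{prop:minimax}
Let the $e_n$ be independent standard Gaussian variables and $\delta\neq0$. For any sequence of estimators $\tilde x$ and fixed $\ell$,
\begin{gather*}
\liminf_{N\to\infty}\sup_{x'\in\mathcal N_N}\mathrm E_{x'}(\tilde x_{N-1-\ell}-x'_{N-1-\ell})^2\ge\delta^2\sum_{k>\ell}\theta_k^2,\\
\liminf_{N\to\infty}\sup_{x'\in\mathcal N_N}\mathrm E_{x'}\|\tilde x-x'\|^2\ge2d\,\delta^2 .
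\end{gather*}
Least squares attains both bounds. For SSA the limits of Theorem \ref{th:white} hold uniformly on $\mathcal N_N$, so SSA attains the first bound for $\ell=0$.
\end{proposition}
\begin{proof}
Let the columns of $\m W$ be an orthonormal basis of $\mathbb K_2^N$, and fix $A>0$. For $t\in\mathbb R^{2d}$ with $\|t\|\le A$, Lemma \ref{lem:flat} gives a point of $\mathcal M_N$ within $C\gamma^N$ of $y+\m Wt$. The Gaussian laws centered at these two points differ by $o(1)$ in total variation, uniformly in $t$. Projecting the estimator onto a ball or interval of fixed size that contains all the estimated values, we may assume that the loss is bounded.

So, up to $o(1)$, we have to estimate $\m Wt$ or its $\ell$th coordinate from a sufficient statistic with the law $\mathrm N(t,\delta^2\m I)$. As $A\to\infty$, the minimax risk tends to $2d\delta^2$ for the vector $t$ and to $\delta^2$ for a linear functional of norm one, for instance by the van Trees inequality \cite{GL95}. The squared norm of the $\ell$th row of $\m W$ tends to $\PP[\ell,\ell]$. This gives both bounds.

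Now let $y+u$ be the reversal of $x'\in\mathcal N_N$. By Lemma \ref{lem:flat}, $\|\PP u-u\|\le C\gamma^N$. Apply Theorem \ref{th:LS} to the perturbation $u+\delta\eps$. On the event $\|\delta\eps\|\le N$, the reversed error $\hat x-x'$ is $\delta\PP\eps+O(\gamma^N)$. The complementary event contributes $o(1)$, because $\|\hat x-x'\|\le2\|\delta\eps\|$. As ${\rm tr}\,\PP=2d$, least squares attains the bounds.

For SSA, apply Lemma \ref{lem:lin} to $\m Y+\delta\m E$ and use \eqref{eq:QYQ}. This gives \eqref{eq:lin} for the signal $x'$, with the same $\m Q_L$, $\m Q_K$ and with $1+\eta^2$ in place of $\eta^2$. The proof of Theorem \ref{th:white} then applies unchanged.
\end{proof}

\begin{remark}
For $x_n=a^n$ we have $\theta_1=-2a^{-1}(1-a^{-2})\ne0$. So $\ell=0$ is the only fixed position at which SSA is optimal. The sequence of last reconstructed values is known as causal, or last-point, SSA \cite{GZh13}. Theorem \ref{th:LS} says that for growing signals it reproduces the sequential least squares fit.
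\end{remark}

\section{Reconstruction errors for repeated SSA}\label{sect:repeat}

Now we apply SSA to its own output, with the same $L$ and $d$. Denote by $r_j^{(m)}$ the errors after $m$ passes. By Theorem \ref{th:limit}, we have to study the powers of $\m R$.

\subsection{The eigenvalues of $\m R$}

Let $\cD$ be the Hilbert space of real sequences with finite norm
\begin{equation}\label{eq:Dnorm}
\|u\|_\cD^2=\sum_\ell(\ell+1)u_\ell^2=\|\Gamma(u)\|_F^2=\frac1\pi\int_{|z|<1}|(\m Du)(z)|^2\,dA(z),
\end{equation}
where $dA$ is the area measure.

\begin{lemma}\label{lem:compact}
The operator $\m R$ is bounded from $\ell^\infty$ to $\ell^2$ and from $\ell^2$ to $\cD$. On $\cD$ it is compact and self-adjoint, $0\le\m R\le\m I$, and $\ker(\m I-\m R)=\mathbb K_2$.
\end{lemma}
\begin{proof}
Boundedness follows from \eqref{eq:decay} and \eqref{eq:R}. Compactness follows because the embedding $\cD\subset\ell^2$ is compact. By the definition of $\m R$,
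\begin{equation}\label{eq:form}
\langle(\m I-\m R)u,v\rangle_\cD=\langle\Th\T u,\Th\T v\rangle_\cD .
\end{equation}
It remains to note that $\|\Th\T u\|_\cD=\|\Gamma(u)\Th\|_F\le\|u\|_\cD$ and $\ker\Th\T=\mathbb K_2$.
\end{proof}

\begin{lemma}\label{lem:eigen}
Let $\Theta=\beta^k$, where $\beta$ is a Blaschke product with real coefficients. Put $u^{(n)}=(\beta^n-\beta^n(0))/z$ for $n\ge1$. Then $\m Ru^{(n)}=\min(1,k/n)\,u^{(n)}$. If $\deg\beta=1$, then the $u^{(n)}/\sqrt n$ form an orthonormal basis of $\cD$.
\end{lemma}
\begin{proof}
The operator $\Th\T$ multiplies by $\overline\Theta$ on the circle and drops the negative frequencies. It maps $\beta^n$ to a constant if $n\le k$ and to $\beta^{n-k}$ if $n>k$, and it commutes with the deletion of the first term of a sequence. So $\Th\T u^{(n)}=0$ for $n\le k$, and $\Th\T u^{(n)}=u^{(n-k)}$ for $n>k$. Since $\m Du^{(n)}=(\beta^n)'$, in the second case
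\[
\Th\m D\Th\T u^{(n)}=\beta^k(\beta^{n-k})'=\frac{n-k}n\,\m Du^{(n)} .
\]
This gives the eigenvalues. The last assertion is clear for $\beta(z)=z$, and in general it follows by the change of variable $z\mapsto\beta(z)$ in \eqref{eq:Dnorm}.
\end{proof}

Denote by $\lambda$ the largest eigenvalue of $\m R$ on $\cD$ that is less than $1$. To bound it we use Nehari's theorem.

\begin{theorem}[{see \cite[ch.~1]{Peller03}}]\label{th:nehari}
If $\Gamma(g)$ is bounded on $\ell^2$, then $\|\Gamma(g)\|$ is the minimum of $\|\phi\|_\infty$ over all bounded functions $\phi$ on the unit circle whose Fourier coefficients with indices $n\ge0$ are $g_n$.
\end{theorem}

\begin{proposition}\label{prop:lambda}
For every growing signal, $2/3\le\lambda\le2d/(2d+1)$. Equality on the right holds if and only if $a_1=\ldots=a_d$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:eigen} with $\beta=B$, $k=2$, $n=3$ gives the eigenvalue $2/3$. If all roots coincide, the same lemma with $\deg\beta=1$ and $k=2d$ gives all the eigenvalues, and $\lambda=2d/(2d+1)$.

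In general, let $\m Ru=\lambda u$, $\|u\|_\cD=1$, and $g=\Th\T u$. By \eqref{eq:form}, $\|g\|_\cD^2=1-\lambda$. Take a minimizer $\phi$ from Theorem \ref{th:nehari}. Averaging $\phi(z)$ with $\overline{\phi(\bar z)}$, we may assume that its Fourier coefficients are real. Let $v$ be the sequence of Fourier coefficients of $\Theta\phi$ with nonnegative indices. Then
\[
\Th\T v=g,\qquad \Gamma(v)\Th=\Gamma(g),\qquad \|\Gamma(v)\|\le\|\phi\|_\infty=\|\Gamma(g)\| .
\]
The difference $v-u$ lies in $\mathbb K_2$, so it is orthogonal to $u$ in $\cD$. Since $\Th\Th\T+\PP=\m I$ and ${\rm rank}\,\PP=2d$,
\begin{align*}
1\le\|v\|_\cD^2&=\|\Gamma(v)\Th\|_F^2+\|\Gamma(v)\PP\|_F^2\\
&\le\|\Gamma(g)\|_F^2+2d\,\|\Gamma(g)\|^2\le(2d+1)(1-\lambda).
\end{align*}
This is the upper bound.

Suppose that it is attained. Then $\|\Gamma(g)\|=\|\Gamma(g)\|_F$, so $\Gamma(g)$ has rank one and $g$ is a geometric sequence with ratio $b\in(-1,1)$. Put $\beta=(z-b)/(1-bz)$. Then $\m Dg=s\beta'$ with a constant $s$, and $s^2=1-\lambda$ by \eqref{eq:Dnorm}. The eigenvalue equation reads $(1-\lambda)\m Du=s\,\Theta\beta'$. Write $\Theta\circ\beta^{-1}=\sum\tilde\theta_kz^k$. Changing the variable in \eqref{eq:Dnorm}, we get
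\[
\frac1{2d+1}=1-\lambda=\frac1\pi\int_{|z|<1}|\Theta\beta'|^2dA=\sum_k\frac{\tilde\theta_k^2}{k+1}.
\]
As in \eqref{eq:theta}, the numbers $\tilde\theta_k^2$ form a probability distribution with mean $2d$. The function $1/(k+1)$ is strictly convex, so this distribution is concentrated at $2d$. Hence all zeros of $\Theta$ equal $b$.
\end{proof}

\begin{remark}
The functions $(\beta^n)'$ are familiar from the theory of reducing subspaces of the Bergman space \cite{HSXY04}. For $d=1$ the eigenvalues $2/n$ correspond to the classical diagonalization of conditional expectations for sums of geometric or exponential variables; see \cite{DKS08} and \cite[example 3.2]{Johnson20}.
\end{remark}

\subsection{The convergence of the errors $r_j^{(m)}$}

In the next theorem $N$ tends to infinity first and $m$ afterwards. Let $\PP_\cD$ be the orthogonal projection of $\cD$ onto $\mathbb K_2$. Then $\m R^\infty\stackrel{\rm def}=\PP_\cD\m R^2$ is a bounded projection of $\ell^\infty$ onto $\mathbb K_2$.

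\begin{theorem}\label{th:repeat}
For a growing signal, a bounded noise, any $\delta$ and fixed $m\ge1$,
\[
\max_{\ell<N}\big|r^{(m)}_{N-1-\ell}-\delta(\m R^m\eps)_\ell\big|=O(1/N).
\]
For all $m\ge2$,
\[
\lambda^m\le\|\m R^m-\m R^\infty\|_{\ell^\infty\to\ell^\infty}\le C\lambda^m,
\]
where $2/3\le\lambda\le2d/(2d+1)$. The equality $\lambda=2d/(2d+1)$ holds exactly for the signals $x_n=p(n)a^n$. In particular, $\lambda=2/3$ for $x_n=a^n$, whatever $a>1$ and $\alpha$ are.
\end{theorem}
\begin{proof}
The errors of one pass are the perturbation for the next one. So the first assertion follows by induction from Theorem \ref{th:limit} and \eqref{eq:decay}.

Next, $\m R^m-\m R^\infty=(\m R^{m-2}-\PP_\cD)\m R^2$. By Lemma \ref{lem:compact}, $\m R^2$ is bounded from $\ell^\infty$ to $\cD$, and $\m R^{m-2}-\PP_\cD$ has norm $\lambda^{m-2}$ on $\cD$. Since $\|u\|_{\max}\le\|u\|_\cD$, the upper bound follows. For the lower bound, apply $\m R^m-\m R^\infty$ to an eigenvector with the eigenvalue $\lambda$. The rest is Proposition \ref{prop:lambda}.
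\end{proof}

\begin{remark}
Let $x_n=a^n$ and $\zeta(z)=B(0)B(z)$, so that $h=1-\zeta^2$. Identity \eqref{eq:form} remains valid for $u\in\ell^\infty$ and $v\in\mathbb K_2$. Hence $\m R^\infty u=\sum_{n=1}^2\langle u,u^{(n)}\rangle_\cD\,u^{(n)}/n$, with $\beta=B$. Since $B'(0)B'(z)=(1-\zeta)^2$, the row of $\m R^\infty$ with index $0$ is
\[
h_\infty=(1-\zeta)^2(1+2\zeta)=h-2\zeta^2(1-\zeta).
\]
For $\xi\in(0,\pi)$ the number $\zeta(e^{-{\rm i}\xi})$ is not real, so $h_\infty(e^{-{\rm i}\xi})\ne0$. Thus the oscillation of the last error found in \cite{IN17} survives in the limit of many passes.

The last two terms in the formula for $h_\infty$ are orthogonal in $\ell^2$, which gives $\|h_\infty\|^2/\|h\|^2=1+4/(a^4+a^2)$. So for a bounded white noise repetition makes the last point worse, almost three times in mean square when $a$ is close to $1$.
\end{remark}

\section{Reconstruction errors for signals with roots on the unit circle}\label{sect:mixed}

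Finally, let $x=x^++x^\circ$, where $x^+$ is a growing signal of rank $d^+\ge0$, and $x^\circ$ has rank $d^\circ\ge1$ and all its roots on the unit circle. An exponential trend plus a seasonal component is an example. SSA is applied with $d=d^++d^\circ$. The objects $\m R$, $\m Q_L$, $\m Q_K$ and $\kappa$ now refer to $x^+$. For $d^+=0$ this means $\m R=\m 0$, $\m Q_L=\m I$, $\m Q_K=\m I$ and $\kappa=1$.

\begin{lemma}\label{lem:entry}
Consider a sequence of $L\times K$ matrices $\m X=\m U\boldsymbol\Sigma\m V\T+\m Y$. Here the first term is a singular value decomposition of fixed rank $k$, with smallest singular value $\sigma\ge cN$, and $\|\m Y\|\le\sigma/4$. Let $\nu\ge1$ and $\nu\tau\le1$. Suppose that the entries of $\m U$ and $\m V$ are $O(N^{-1/2})$, those of $\m Y$ are $O(\nu)$, and those of $\m Y\m V$ and $\m Y\T\m U$ are $O(\tau\sqrt N)$. Then $\|\m X_{[k]}-\m U\boldsymbol\Sigma\m V\T\|_{\max}=O(\nu\tau)$.
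\end{lemma}
\begin{proof}
Write $\m X_{[k]}=\hat{\m U}\hat{\boldsymbol\Sigma}\hat{\m V}\T$, $\m P=\m U\m U\T=\m I-\m Q$, $\m P'=\m V\m V\T=\m I-\m Q'$, and $s=\max(\|\m Q\hat{\m U}\|,\|\m Q'\hat{\m V}\|)$. Put
\[
\m A=\m Q\hat{\m U}\hat{\boldsymbol\Sigma}=\m Q\m Y\hat{\m V}=\m Q\big(\m Y\m V\m V\T\hat{\m V}+\m Y\m Q'\hat{\m V}\big),
\]
and define $\m A'=\m Q'\hat{\m V}\hat{\boldsymbol\Sigma}$ symmetrically. The singular values in $\hat{\boldsymbol\Sigma}$ are at least $3\sigma/4$. Hence $3\sigma s/4\le O(\tau N)+\sigma s/4$, so $\sigma s=O(\tau N)$ and $s=O(\tau)$.

The rows of $\m Y$ have norm $O(\nu\sqrt N)$, and the rows of $\m Q$ are bounded in $\ell^1$. So the entries of $\m A$, and likewise of $\m A'$, are $O(\nu\tau\sqrt N)$. In the decomposition
\[
\m X_{[k]}=\m P\m X_{[k]}\m P'+\m A\hat{\m V}\T\m P'+\m P\hat{\m U}(\m A')\T+\m A\hat{\boldsymbol\Sigma}^{-1}(\m A')\T
\]
the last three terms therefore have entries $O(\nu\tau)$. The first term differs from $\m U\boldsymbol\Sigma\m V\T$ by $\m U(\m U\T\m Y\m V-\m U\T\m Z\m V)\m V\T$, where $\m Z=\m X-\m X_{[k]}$. The columns of $\m Z$ are orthogonal to $\hat{\m U}$, so $\|\m U\T\m Z\|\le s\|\m Y\|=O(\tau N)$. Also $\|\m Y\m V\|=O(\tau N)$. Thus this difference has entries $O(\tau)$.
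\end{proof}

Let $\sigma_N$ be the smallest positive singular value of the trajectory matrix $\m H^\circ$ of $x^\circ$. With $w$ running over the roots of $x^\circ$, put
\[
\nu_N=1+\max_{n<N}|e_n|,\qquad \tau_N=\frac1N\Big(1+\max_w\max_{k\le N}\Big|\sum_{n<k}e_nw^n\Big|\Big).
\]

\begin{theorem}\label{th:mixed}
We have $\sigma_N\ge cN$. If $\|\delta\m E\|\le\sigma_N/5$ for large $N$ and $\nu_N\tau_N\to0$, then
\[
\max_{\ell<N}\big|r_{N-1-\ell}-\delta(\m R\eps)_\ell\big|=O(\nu_N\tau_N).
\]
\end{theorem}
\begin{proof}
Let $\m W_L$ have the columns $\big(N^{-1/2}(i/N)^kw^{-i}\big)_{i<L}$, where $0\le k\le\deg p_w$, and define $\m W_K$ in the same way. Their Gram matrices tend to positive definite block diagonal matrices. Expanding $p_w(N-1-i-j)$ in powers of $s=i/N$ and $t=j/N$, we get $\m H^\circ=\m W_L\m G\m W_K\T$ with a block diagonal $\m G$. The block of $w$, divided by $N^{1+\deg p_w}w^{N-1}$, tends to a nonzero multiple of the coefficient matrix of $(1-s-t)^{\deg p_w}$. This matrix is anti-triangular and invertible, so $\sigma_N\ge cN$.

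The matrices $\m U^\circ$, $\m V^\circ$ of singular vectors of $\m H^\circ$ equal $\m W_L$, $\m W_K$ times bounded matrices. So their entries are $O(N^{-1/2})$. By Abel summation, the entries of $\m E\m V^\circ$ and $\m E\T\m U^\circ$ are $O(\tau_N\sqrt N)$.

Now regard $x^\circ+\delta e$ as a perturbation of $x^+$. Its trajectory matrix has polynomially bounded norm, so Lemmas \ref{lem:lin} and \ref{lem:H} give
\[
\m X\stackrel{\rm def}=\m H(\delta)-\m H(\delta)_{[d^+]}=\m Q_L\m H^\circ\m Q_K+\m Y,\qquad \|\m Y-\delta\m Q_L\m E\m Q_K\|=O(\gamma^N).
\]
We check the conditions of Lemma \ref{lem:entry} for $\m X$. Since $|\m P_L[i,j]|\le C\rho^{i+j}$, the matrix $\m Q_L\m U^\circ$ has entries $O(N^{-1/2})$ and the Gram matrix $\m I+O(1/N)$. The same is true for $\m Q_K\m V^\circ$. Thus $\m Q_L\m H^\circ\m Q_K$ has rank $d^\circ$, its singular vectors are bounded combinations of the columns of these two matrices, and its smallest positive singular value is at least $(1-o(1))\sigma_N\ge4\|\m Y\|$.

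The entries of $\m E\m P_K\m V^\circ$ are $O(\nu_NN^{-1/2})=O(\tau_N\sqrt N)$, because $\nu_N\le2N\tau_N$. The rows of $\m Q_L$ and $\m Q_K$ are bounded in $\ell^1$. Hence the entries of $\m Y$ are $O(\nu_N)$, and those of $\m Y\m Q_K\m V^\circ$ and, by symmetry, of $\m Y\T\m Q_L\m U^\circ$ are $O(\tau_N\sqrt N)$.

So Lemma \ref{lem:entry} applies with $k=d^\circ$. Since $\m H(\delta)_{[d]}=\m H(\delta)-\m X+\m X_{[d^\circ]}$, it yields
\[
\big\|\m H(\delta)_{[d]}-\m H-\delta(\m E-\m Q_L\m E\m Q_K)\big\|_{\max}=O(\nu_N\tau_N).
\]
Lemma \ref{lem:aver} and the inequality $\tau_N\ge1/N$ finish the proof.
\end{proof}

\begin{corollary}
Under the conditions of Theorem \ref{th:mixed}, let $\delta\ne0$ and let the noise be bounded and not tend to zero. Then $\max_j|r_j|\to0$ if and only if all roots of the signal lie on the unit circle.
\end{corollary}
\begin{proof}
If $d^+=0$, then $\m R=\m 0$. If $d^+>0$, the proof of Corollary \ref{cor:last} applies with $o(1)$ in place of $O(\gamma^N)$.
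\end{proof}

\begin{remark}
The conditions of Theorem \ref{th:mixed} hold, with $\nu_N\tau_N=O(1/N)$, for $e_n=\cos(\xi n+\varphi)$ if $e^{{\rm i}\xi}$ is not a root of the signal and $\delta$ is small enough. For standard Gaussian white noise they hold almost surely for every $\delta$. Indeed, $\max_{|z|=1}|\sum_{n<N}e_nz^n|$ bounds $\|\m E\|$ and is almost surely $O(\sqrt{N\ln N})$ \cite[ch.~6]{Kahane85}, while $\nu_N=O(\sqrt{\ln N})$. In that case $r_{N-1}$ converges in distribution to $\mathrm N\big(0,\delta^2(1-\kappa^2)\big)$, so periodic and polynomial components do not change the end effect.
\end{remark}

\end{document}
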